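# Spurious Local Factors: The Limits of Identification Through Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The ℓ₁-rotation criterion is designed to recover sparse loading vectors. We show that it also produces localized loading vectors when no sparse rotation exists. If the loading space consists of all polynomials of a given degree in a latent location on a circle or sphere, or of the leading cosines on an interval, *every* local minimum of the population criterion concentrates around a single location, with dispersion bounded by a constant over the degree. For the circle we obtain two further results. First, the associated diagnostic reports local factors once the number of factors $r=n^{o(1)}$ outgrows $(\log n)^{2/3}$. Second, consider Gaussian panels with $n$ variables and polynomially many periods $T$. The sharp threshold in $r$ for telling this model apart from one with an identified factor that has $\alpha n$ zero loadings is $\log(T\sqrt n)/(2\log\cot(\pi\alpha/4))$. Above it, in the worst case, no test detects such a factor and no estimator correlates with its loadings.

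JEL codes: C12, C38, C55

KEYWORDS: factor models, rotation criteria, local factors, spurious factors, minimax lower bounds

## 1 Introduction

Estimated factors are usually named after the variables on which they load. Freyaldenhoven (2025) gives this practice a foundation for *local* factors, which affect only some of the variables. Under sparsity conditions, their loading vectors minimize the ℓ₀-norm across rotations and lie near local minima of the ℓ₁-norm. Applications need the opposite implication. A researcher sees rotated loadings that are concentrated on a group of related variables and infers a factor specific to that group. Freyaldenhoven proposes a diagnostic for this purpose. He leaves open both a formal test (his Section 4.3) and the question of which rotated vectors can be interpreted (his Remark 6).

We show how far the theory can be extended in this direction. Our examples are factor models in which each variable has a latent location and the loadings vary smoothly with it. There are no groups, and no nonzero vector in the $r$-dimensional loading space has more than $r-1$ zeros.

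Our first result is that the criterion nevertheless has only localized solutions. Suppose the loading space consists of the first $r$ Fourier modes on a circle. Then every local minimum of the population criterion has a center such that the cosine of the distance to that center, averaged with squared loadings as weights, is at least $1-1/r$. Analogous bounds hold on spheres of any dimension, for any smooth positive density of locations, and for every criterion that minimizes a ratio $\ell_a/\ell_b$ with $0<a<b<\infty$. For the ℓ₁-criterion we also cover cosines on an interval. For fixed $r$, the ℓ₁ results carry over to sample minima that are optimal within a fixed radius.

Our second result concerns the diagnostic. On the circle, it reports local factors with probability tending to one if $r/(\log n)^{2/3}\to\infty$, $r=n^{o(1)}$, and the loading space is estimated at a polynomial rate. The exponent $2/3$ is sharp for the population criterion.

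Our third result applies to all procedures. In a Gaussian panel with $T$ polynomial in $n$, we test the circle model against models with an ℓ₀-identified loading vector that has at least $\alpha n$ exact zeros. For $r=n^{o(1)}$, the threshold is

$$r^*=\frac{\log(T\sqrt n)}{2\log\cot(\pi\alpha/4)}.\tag{1}$$

Below $(1-\varepsilon)r^*$, a test that knows the locations is uniformly consistent. Above $(1+\varepsilon)r^*$, no test has asymptotic worst-case power above its size. Moreover, every estimator is asymptotically orthogonal to the sparse loading vector in some such model. The problem arises in samples of ordinary size. In one example with 272 variables, 687 periods and seven factors, no 5% test has power above 12% against a factor that is exactly zero on a third of the variables.

These results do not contradict Freyaldenhoven's consistency theorems, which hold $r$ fixed and assume a gap between small and large loadings. They show that those theorems have no converse, and that the condition in his ℓ₀-identification theorem does not by itself permit estimation once $r$ exceeds a constant times $\log n$.

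Positive results on rotation include Rohe and Zeng (2023) for Varimax, Liu et al. (2023) for $L^p$ losses, and Cui et al. (2026) for folded concave losses. Cui et al. also prove that smooth criteria are biased when the truth is sparse. We study what a criterion returns when the truth is not sparse. It is known that unrotated principal components can reflect persistence or smoothness (Onatski and Wang 2021; Crump and Gospodinov 2022; Lehr and Hohenbrink 2025). Closest in spirit is Dommenget and Latif (2002), who show by example that rotated components of climate data can be misleading. Localized solutions also arise in other variational problems (Ozoliņš et al. 2013; Sengupta et al. 2018). We know of no earlier result that localizes all local minima of a rotation criterion, or that determines the threshold (1).

The global minimum of our population criterion defines a Nikolskii constant (see Dai et al. 2020). To reach all local minima, we sum second variations over conformal vector fields. This device comes from Simons (1968) and Lawson and Simons (1973), and Frank and Lieb (2012) use a related argument for sharp inequalities. The lower bound combines the Chebyshev construction of Dolph (1946) with the second-moment method (Ingster and Suslina 2003). The exponential concentration of trigonometric polynomials behind it is classical (Slepian 1978).

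Section 2 sets up the model and Section 3 gives intuition. Section 4 treats the population criterion and Section 5 adds estimation error. Section 6 derives (1), and Section 7 gives finite-sample bounds.

## 2 Preliminaries

Variable $i$ has a location $s_i$ in a space $S$ with probability measure $\mu$. Let $V_m$ be a space of real functions on $S$ with orthonormal basis $\phi_1,\dots,\phi_r$. We observe

$$X=F\Lambda^{*\prime}+e,\qquad \lambda^*_{ik}=\phi_k(s_i),\tag{2}$$

where $X$ is $T\times n$. We consider three designs, always with $m\ge1$.

1. **Circle.** $S=\mathbb R/2\pi\mathbb Z$, $\mu$ is uniform, and $V_m$ contains the trigonometric polynomials of degree at most $m$. Here $r=2m+1$.
2. **Sphere.** $S$ is the unit sphere in $\mathbb R^{d+1}$, $d\ge1$, and $V_m$ contains the restrictions to $S$ of polynomials of degree at most $m$. The measure $\mu$ has a positive $C^2$ density $f$ with respect to the uniform distribution. The circle is the case $d=1$, $f\equiv1$.
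3. **Interval.** $S=[0,\pi]$, $\mu$ is uniform, and $V_m$ is spanned by $\cos ks$, $0\le k\le m$. Here $r=m+1$.

A nonzero element of $V_m$ vanishes only on a null set. If locations are drawn independently from $\mu$, any $r$ rows of $\Lambda^*$ are therefore almost surely linearly independent. Hence no nonzero vector in the loading space has more than $r-1$ zeros. On the circle this holds for any distinct locations.

For functions, $\|p\|_c=(\int|p|^c\,d\mu)^{1/c}$. For $v\in\mathbb R^n$, $\|v\|_{c,n}=(n^{-1}\sum_i|v_i|^c)^{1/c}$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Boldface denotes evaluation at the locations: $\mathbf p=(p(s_1),\dots,p(s_n))'$. The constant $C$ may change from line to line.

Given an initial estimate $\Lambda^0$ of rank $r$, the ℓ₁-rotation criterion minimizes $Q_n$ over the span of $\Lambda^0$. Its population version minimizes $Q$ over $V_m\setminus\{0\}$, where

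$$Q_n(v)=\frac{\|v\|_{1,n}}{\|v\|_{2,n}},\qquad Q(p)=\frac{\|p\|_1}{\|p\|_2}.$$

We normalize minima so that the denominator equals one. Since $p\ne0$ almost everywhere, a local minimum of $Q$ satisfies the first-order condition

$$\int \operatorname{sgn}(p)\,q\,d\mu=\|p\|_1\int pq\,d\mu\qquad\text{for all }q\in V_m.\tag{3}$$

To describe where a loading function $p$ puts its weight, we write

$$E_c\,g=\frac{\int g\,|p|^c\,d\mu}{\int|p|^c\,d\mu}.$$

Two auxiliary lemmata are collected in the Appendix.

## 3 Intuition

### 3.1 A Stylized Example

Take the circle with $r=9$. Let the factors be uncorrelated, with equal variances for $\cos ks$ and $\sin ks$. The covariance between two common components then depends only on their distance, so no location is special.

Each sinusoid has $Q=2\sqrt2/\pi\approx0.90$. But the loading space also contains the Fejér kernel

$$K_m(s)=1+2\sum_{k=1}^m\Big(1-\frac{k}{m+1}\Big)\cos ks,$$

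which is nonnegative and has mean one. By Parseval's identity,

$$Q(K_m)^2=\frac{3(m+1)}{2(m+1)^2+1}\le\frac3r.\tag{4}$$

For $r=9$ this gives $Q\approx0.54$. That is the value attained by a local factor with equal loadings on 29% of the variables and zeros elsewhere.

One might hope that a search over all local minima would also find some dispersed solutions, which would warn the researcher. Corollary 1 below rules this out in population. Every local minimum puts at least $8/9$ of its squared loadings on one half of the circle.

Smooth loadings need not come from geography. Suppose three global shocks $\eta_t\sim N(0,I_3)$ affect variable $i$ through $s_i'\eta_t+(s_i'\eta_t)^2$, where $s_i$ is a unit vector of exposures. After centering, this is the sphere design with $d=m=2$ and $r=9$.

### 3.2 Connection to Other Rotation Criteria

Our argument applies to any criterion that minimizes $\|p\|_a/\|p\|_b$, $0<a<b<\infty$, one loading vector at a time. The pair $(1,2)$ is the ℓ₁-rotation, $(a,2)$ with $a<1$ gives its concave variants, and $(2,4)$ is the single-vector form of Quartimax.

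The idea is to stretch the sphere away from one pole and compress it toward the other. After multiplication by a suitable weight, a polynomial deformed in this way stays in $V_m$. We show that if the loadings are dispersed, one such deformation lowers the criterion.

## 4 Minimizing the ℓ₁-norm in Population

### 4.1 Uniform Locations

Consider the sphere. For a unit vector $z\in\mathbb R^{d+1}$, put $u=z's$ and

$$w_t(s)=\cosh t+u\sinh t,\qquad g_t(s)=\frac{s-uz+(\sinh t+u\cosh t)z}{w_t(s)}.$$

The vector $w_t(s)\,(1,g_t(s))$ is the image of $(1,s)$ under a hyperbolic rotation. Hence the maps $g_t$ form a group of diffeomorphisms of $S$, and $w_t(g_{-t}(s))\,w_{-t}(s)=1$. The generator of this group is $D_z(s)=z-us$, whose divergence is $-d\cdot u$. Since $\partial_t\log w_t(s)=z'g_t(s)$, the Jacobian of $g_t$ is $w_t^{-d}$.

For $p\in V_m\setminus\{0\}$, define

$$p_t(s)=w_t(s)^m\,p(g_t(s)),\qquad \psi_{c,z}(t)=\log\|p_t\|_c-\log\|p\|_c.$$

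Both $w_t$ and $w_tg_t$ are affine in $s$. Thus $t\mapsto p_t$ is a continuous path in $V_m$ through $p$.

**Lemma 1.** *Suppose $f\equiv1$ and $c>0$. Let $N=cm+d$ and $\kappa_c=(m+d/c)\,E_c\,s$. Then*

$$\psi_{c,z}(t)=\tfrac1c\log E_c\,w_{-t}^{-N},\tag{5}$$

$$\psi_{c,z}'(0)=z'\kappa_c,\qquad \psi_{c,z}''(0)=\tfrac1c\big[N(N+1)E_cu^2-N\big]-c\,(z'\kappa_c)^2.\tag{6}$$

*If $z$ runs over an orthonormal basis of $\mathbb R^{d+1}$,*

$$\sum_z\psi''_{c,z}(0)=md+c\,(m^2-|\kappa_c|^2).\tag{7}$$

*Proof.* Substituting $s=g_{-t}(y)$ gives $\int|p_t|^c\,d\mu=\int|p|^c\,w_{-t}^{-N}\,d\mu$, which is (5). In particular, $\psi_{c,z}$ is smooth. The first two derivatives of $w_{-t}^{-N}$ at zero are $Nu$ and $N(N+1)u^2-N$, which gives (6). Finally, $\sum_zu^2=1$ and $N(N+1)-N(d+1)=cm(cm+d)$, which gives (7). □

**Theorem 1.** *Suppose $f\equiv1$ and $0<a<b<\infty$. For every local minimum $p$ of $\|p\|_a/\|p\|_b$ on $V_m\setminus\{0\}$, there are $s_0\in S$ and $\kappa\in[m,\,m+d/b]$ such that*

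$$E_c\,s=\frac{\kappa}{m+d/c}\,s_0,\qquad c\in\{a,b\}.$$

*In particular, $E_c(1-s's_0)\le d/(cm+d)$ for $c\in\{a,b\}$.*

*Proof.* For each $z$, the function $\psi_{a,z}-\psi_{b,z}$ has a local minimum at zero. The first-order conditions give $\kappa_a=\kappa_b$. Let $\kappa$ be the length of this vector. Summing the second-order conditions and using (7),

$$0\le(b-a)(\kappa^2-m^2).$$

Thus $\kappa\ge m$. Set $s_0=\kappa_a/\kappa$. The bound $\kappa\le m+d/b$ follows from $|E_b\,s|\le1$. □

**Corollary 1.** *On the circle, every local minimum of $Q$ has a center $s_0$ such that*

$$E_2\cos(s-s_0)\ge1-\frac1r,\qquad \frac1{r+1}\le E_1\big(1-\cos(s-s_0)\big)\le\frac2{r+1}.$$

This is Theorem 1 with $(a,b,d)=(1,2,1)$. The two-sided bound shows that the order $1/r$ cannot be improved for $E_1$.

We can also determine the size of a typical loading, which is what matters for the diagnostic.

**Proposition 1.** *Consider the circle, and let $r\to\infty$ and $h=h_r>0$.*

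*(a) If $hr^{3/2}\to\infty$, then $\mu(|p|\le h)\to1$ uniformly over global minima of $Q$.*

*(b) If $hr^{3/2}\to0$, then $\mu(|p|\le h)\to0$ uniformly over local minima of $Q$.*

*Proof.* Translate so that $s_0=0$, and let $G=(m+1)(1-\cos s)|p|/\|p\|_1$. Corollary 1 gives $\int G\,d\mu\le1$.

(a) By (4), a global minimum satisfies

$$\int(1-\cos s)|p|\,d\mu\le Cr^{-3/2}.\tag{8}$$

For any $\zeta\in(0,\pi)$, Markov's inequality then gives

$$\mu(|p|>h)\le\frac\zeta\pi+\frac{C}{hr^{3/2}(1-\cos\zeta)}.\tag{9}$$

Let $r\to\infty$ and then $\zeta\to0$.

(b) Let $A$ be the amplitude of the frequency-$m$ term of $p$. Let $R$ be the frequency-$(m+1)$ term of $p\cos s$, so that $\|R\|_1=A/\pi$. Apply (3) to $q=p\cos s-R$. By Theorem 1,

$$\frac A\pi\ge\|p\|_1\,(E_2\cos s-E_1\cos s)=\frac{\kappa\,\|p\|_1}{(2m+1)(m+1)}\ge\frac{\|p\|_1}{3(m+1)}.$$

Jensen's formula gives $\int\log|p|\,d\mu\ge\log(A/2)$ and $\int\log(1-\cos s)\,d\mu=-\log2$. Hence $\int\log G\,d\mu\ge-\log4$, and so $\int(G-1-\log G)\,d\mu\le\log4$. The integrand is nonnegative. For $0<x<\exp(-1)$ it follows that

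$$\mu(G\le x)\le\frac{\log4}{\log(1/x)-1}.$$

By Lemma A1, $\|p\|_1\ge r^{-1/2}$. Therefore $|p|\le h$ implies $G\le2hr^{3/2}$, and the claim follows. □

### 4.2 Non-uniform Locations

Localization does not depend on the symmetry of $\mu$.

**Theorem 2.** *Consider the sphere with a positive $C^2$ density $f$, and let $0<a<b<\infty$. There is a constant $C=C(a,b,d,f)$ such that every local minimum of $\|p\|_a/\|p\|_b$ on $V_m\setminus\{0\}$ has a center $s_0\in S$ with*

$$E_c(1-s's_0)\le C/m,\qquad c\in\{a,b\}.$$

*Proof.* The substitution in Lemma 1 now gives $\psi_{c,z}(t)=c^{-1}\log E_c[w_{-t}^{-N}(f\circ g_{-t})/f]$. The first two derivatives of $w_{-t}^{-N}(f\circ g_{-t})$ at zero are

$$Nuf-D_zf\qquad\text{and}\qquad[N(N+1)u^2-N]f-2Nu\,D_zf+D_zD_zf.$$

Let $\nabla$ and $\Delta$ be the spherical gradient and Laplacian. Then $D_zf=z'\nabla f$. Over an orthonormal basis, $\sum_zuD_z=0$ and $\sum_zD_zD_z=\Delta$. Redefine $\kappa_c=E_c[(m+d/c)s-c^{-1}\nabla\log f]$. We obtain $\psi'_{c,z}(0)=z'\kappa_c$ and

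$$\sum_z\psi''_{c,z}(0)=md+c\,(m^2-|\kappa_c|^2)+c^{-1}E_c[\Delta f/f].$$

As before, $\kappa_a=\kappa_b$, and we write this vector as $\kappa s_0$ with $\kappa\ge0$ and $s_0\in S$. Since $\Delta f/f$ is bounded, the second-order conditions give $\kappa^2\ge m^2-C$. Since $\nabla\log f$ is bounded, $(m+d/c)\,E_c(s's_0)\ge m-C$. □

### 4.3 Locations on an Interval

On the interval only one direction $z$ is available. An additional first-order condition takes the place of the missing direction.

**Theorem 3.** *Consider the interval with $m\ge2$. Every local minimum of $Q$ satisfies*

$$E_2\big(\cos s-E_2\cos s\big)^2\le\frac1{r-1}.$$

Since the cosine is one-to-one on $[0,\pi]$, the squared loadings again concentrate around one location.

*Proof.* Extend $p$ to an even function on the circle and take $z=(1,0)$, so that $u=\cos s$. Then $p_t$ is even and so stays in $V_m$. Put $B=m+\frac12$. By (6), the first- and second-order conditions are

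$$\kappa:=(m+1)E_1u=B\,E_2u,\qquad \kappa^2\ge\tfrac12+(m+1)\big[(2m+1)E_2u^2-(m+2)E_1u^2\big].\tag{10}$$

Write $p=\sum_{j=0}^mb_j\cos js$, and let

$$q=m\cos(2s)\,p-\sin(2s)\,p'=\sum_{j=0}^mb_j\Big[\frac{m-j}2\cos(j+2)s+\frac{m+j}2\cos(j-2)s\Big].$$

The only term outside $V_m$ is $R=\frac12b_{m-1}\cos(m+1)s$. It is orthogonal to $p$, and $\|R\|_1\le\frac12|b_{m-1}|\le\|p\|_1$. Integration by parts gives

$$\int\operatorname{sgn}(p)\,q\,d\mu=(m+2)\|p\|_1E_1\cos2s,\qquad \int pq\,d\mu=(m+1)E_2\cos2s.$$

Applying (3) to $q-R$ yields $(m+2)E_1\cos2s-(m+1)E_2\cos2s\le1$. Equivalently, $(m+2)E_1u^2\le(m+1)E_2u^2+1$. Substituting into (10),

$$B^2(E_2u)^2\ge(B^2-\tfrac14)E_2u^2-B.$$

Hence $E_2u^2-(E_2u)^2\le(B+\frac14)/B^2\le1/m$. □

## 5 Allowing for Estimation Error

Let $\Pi^*$ and $\Pi^0$ be the orthogonal projections onto the spans of $\Lambda^*$ and $\Lambda^0$. For $p\in V_m$, put $L_np=\Pi^0\mathbf p$. Then

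$$\|L_np-\mathbf p\|_{2,n}\le\|\Pi^0-\Pi^*\|_{op}\,\|\mathbf p\|_{2,n}.\tag{11}$$

### 5.1 A Fixed Number of Factors

**Definition 1.** *A normalized vector $v$ in the span of $\Lambda^0$ is a $\delta$-minimum if it minimizes $Q_n$ among the normalized vectors in that span within $\|\cdot\|_{2,n}$-distance $\delta$ of $v$.*

**Proposition 2.** *Fix any of the three designs, $m$, and $\delta>0$. Suppose the locations are i.i.d. from $\mu$ and $\|\Pi^0-\Pi^*\|_{op}\to0$ in probability. Then*

$$\sup_v\inf_p\|v-\mathbf p\|_{2,n}\to0\quad\text{in probability},$$

*where $v$ ranges over the $\delta$-minima and $p$ over the normalized local minima of $Q$.*

*Proof.* By passing to subsequences, we may assume that the projections converge almost surely. The uniform law of large numbers and (11) give $\|L_np\|_{c,n}\to\|p\|_c$ for $c=1,2$, uniformly on bounded subsets of $V_m$. In particular, $L_n$ is eventually a bijection onto the span of $\Lambda^0$.

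Let $v_n=L_np_n$ be any sequence of $\delta$-minima. Every subsequence has a further subsequence along which $p_n\to p$, with $\|p\|_2=1$ and $\|v_n-\mathbf p\|_{2,n}\to0$. If $\|q\|_2=1$ and $\|q-p\|_2<\delta$, the normalization of $L_nq$ is eventually within $\delta$ of $v_n$. Thus $Q_n(v_n)\le Q_n(L_nq)$, and in the limit $Q(p)\le Q(q)$. So $p$ is a local minimum. □

**Remark 1.** Some restriction on the radius is needed. Suppose $s_i=2\pi i/n$ on the circle and $4m$ divides $n$. The sign vector of $\sin ms$ is odd and changes sign under a shift by $\pi/m$, so its projection onto the loading space is a multiple of $\sin ms$. Every nonzero direction orthogonal to $\sin ms$ is nonzero at one of its $2m$ zeros, and therefore increases the ℓ₁-norm to first order. This dispersed vector is thus a local minimum of $Q_n$, although it is not one of $Q$. Wang et al. (2026) study such sample minima near population saddle points in another nonsmooth problem.

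### 5.2 The Diagnostic for Sparsity

We now focus on the circle and let $r$ depend on $n$. The constants $\beta>0$ and $K\ge1$ below are fixed.

**Assumption 1.** *We have $r=n^{o(1)}$. The locations are distinct, and $\big|n^{-1}\#\{i:s_i\in I\}-\mu(I)\big|\le n^{-\beta}$ for every arc $I$ and all large $n$.*

For $\beta<1/2$, the condition on the locations holds if they are equally spaced, and almost surely if they are i.i.d. uniform.

**Assumption 2.** *With probability tending to one, $\|\Pi^0-\Pi^*\|_{op}\le n^{-\beta}$.*

**Assumption 3.** *The $F_t$ are i.i.d. $N(0,\Sigma_F)$, and the eigenvalues of $\Sigma_F$ lie in $[r^{-K},r^K]$. The errors are i.i.d. $N(0,1)$ and independent of $F$. Further, $n^{1/K}\le T\le n^K$.*

Under Assumptions 1 and 3, principal components satisfy Assumption 2 for small enough $\beta$. Indeed, Wedin's (1972) theorem bounds $\|\Pi^0-\Pi^*\|_{op}$ by $2\|e\|_{op}/\sigma_r(F\Lambda^{*\prime})$, where $\sigma_r$ is the $r$th singular value. This is $O_p\big(r^{K/2}(n^{-1/2}+T^{-1/2})\big)$.

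Call a normalized loading *small* if its absolute value is at most $h_n=1/\log n$. Algorithm 2 of Freyaldenhoven (2025) pools the local minima of $Q_n$ with the columns of $\Lambda^0$. From this pool it selects $r$ linearly independent vectors with as many small loadings as possible. The diagnostic reports local factors if a selected vector has at least $\gamma n$ small loadings. (We count loadings exactly equal to $h_n$ as small in both steps.)

**Theorem 4.** *Consider the circle under Assumptions 1 and 2, and suppose $r/(\log n)^{2/3}\to\infty$. Then the share of small loadings in any global minimum of $Q_n$ tends to one in probability. For every $\gamma<1$, the diagnostic reports local factors with probability tending to one.*

*Proof.* We work on the event in Assumption 2, with $n$ large. By Lemma A1 and (11), $L_n$ is a bijection onto the span of $\Lambda^0$, and for all $q\ne0$,

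$$|\log Q_n(L_nq)-\log Q(q)|\le Cm^{3/2}n^{-\beta}\le\tfrac12m^{-3}.$$

Write a global minimum as $v=L_np/\|L_np\|_{2,n}$ with $\|p\|_2=1$. Then $H_z=\psi_{1,z}-\psi_{2,z}$ satisfies $H_z(0)=0$ and $H_z(t)\ge-m^{-3}$ for all $t$.

Every $t$-derivative of $w_{-t}$ is bounded in absolute value by $w_{-t}$. Hence (5) gives $|H_z''|\le Cm^2$ and $|H_z'''|\le Cm^3$. Taylor's formula at $t=\pm m^{-2}$ then gives

$$|H_z'(0)|\le C,\qquad H_z''(0)\ge-Cm.$$

By (6) and (7), $|\kappa_1-\kappa_2|\le C$ and $2|\kappa_2|^2-|\kappa_1|^2\ge m^2-Cm$. Since $|\kappa_1|\le m+1$, it follows that $|\kappa_1|\ge m-C$. Thus $E_1(1-\cos(s-s_0))\le C/m$ for some $s_0$.

Comparison with (4) gives $\|p\|_1\le Cr^{-1/2}$. So (8) and (9) hold for $p$ after translation, and $\mu(|p|>h_n/2)\to0$. By Lemma A1, the share of indices with $|p(s_i)|>h_n/2$ also tends to zero. Finally, $\|v-\mathbf p\|_{2,n}\le Cmn^{-\beta}=o(h_n)$, which proves the first claim.

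The vector $v$ belongs to the pool, and it can replace some selected vector without lowering the rank. By optimality of the selection, that vector has at least as many small loadings as $v$. □

Proposition 1(b) shows that the exponent is sharp in population. If $r\to\infty$ with $r=o((\log n)^{2/3})$, every local minimum of $Q$ has a vanishing share of small loadings.

## 6 The Threshold for Any Procedure

We next ask whether another method could do better. Let $\mathbb P_0$ be the law of $X$ in the circle model under Assumptions 1 and 3.

**Definition 2.** *For $\alpha\in(0,1)$, let $\mathcal L_n(\alpha)$ contain the $r$-factor models with an $n\times r$ loading matrix $\Lambda$, i.i.d. $N(0,\Sigma)$ factors, and errors as in Assumption 3, such that:*

*(i) the first column $\lambda_{\bullet1}$ of $\Lambda$ has at least $\alpha n$ zeros;*

*(ii) adding any nontrivial combination of the other columns to $\lambda_{\bullet1}$ strictly reduces its number of zeros;*

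*(iii) the $r$th eigenvalue of $\Lambda\Sigma\Lambda'$ is at least $\tau=nr^{-K}/2$.*

Condition (ii) restates Definition 1 of Freyaldenhoven (2025), so his Theorem 1 identifies $\lambda_{\bullet1}$. Condition (iii) keeps all factors strong, up to a power of $r$. We do not impose the gap and margin conditions of his consistency results.

We evaluate an estimator $\hat\Lambda$ with $r$ nonzero columns by its maximum cosine similarity,

$$MC_1(\hat\Lambda)=\max_k\frac{|\hat\lambda_{\bullet k}'\lambda_{\bullet1}|}{|\hat\lambda_{\bullet k}|\,|\lambda_{\bullet1}|}.$$

Let $\omega(\alpha)=\cot(\pi\alpha/4)$, so that $r^*=\log(T\sqrt n)/(2\log\omega(\alpha))$.

**Theorem 5.** *Suppose Assumptions 1 and 3 hold, and fix $\alpha,\varepsilon\in(0,1)$. Procedures may depend on the locations.*

*(a) If $r\ge(1+\varepsilon)r^*$, then every sequence of tests $\Psi$ and every sequence of estimators $\hat\Lambda$ satisfy*

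$$\inf_{\mathcal L_n(\alpha)}\mathbb E\,\Psi\le\mathbb E_0\Psi+o(1),\qquad \inf_{\mathcal L_n(\alpha)}\mathbb E\,MC_1(\hat\Lambda)\to0.$$

*(b) If $r\le(1-\varepsilon)r^*$, there are tests with $\mathbb E_0\Psi\to0$ and $\inf_{\mathcal L_n(\alpha)}\mathbb E\,\Psi\to1$.*

*Proof of (a).* We find many polynomials that nearly vanish on an arc. We then turn most of their values on that arc into exact zeros, in a way that leaves the expected loadings unchanged.

*Step 1: Polynomials that nearly vanish.* Choose $\alpha_1\in(\alpha,1)$ with $(1+\varepsilon)\log\omega(\alpha_1)>\log\omega(\alpha)$. Let $J=\{|s|\le\pi\alpha_1\}$ and $j=\lfloor\sqrt m\rfloor$. With $\mathcal T_k$ the $k$th Chebyshev polynomial, define

$$q(s)=\mathcal T_{2(m-j)}\Big(\frac{\sin(s/2)}{\sin(\pi\alpha_1/2)}\Big),\qquad W=\{qg:g\in V_j\}.$$

Then $q\in V_{m-j}$ and $|q|\le1$ on $J$. The space $W\subset V_m$ has dimension $2j+1$.

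Fix a small $\zeta>0$, and let $I$ be the arc of measure $\zeta$ centered at $\pi$. On $I$ we have $q\ge\frac12\omega_\zeta^{2(m-j)}$, where

$$\omega_\zeta=x+\sqrt{x^2-1},\qquad x=\frac{\cos(\pi\zeta/2)}{\sin(\pi\alpha_1/2)}>1.$$

Note that $\omega_\zeta\to\omega(\alpha_1)$ as $\zeta\to0$. For $p=qg$, Lemmata A1 and A2 give

$$\sqrt r\,\|p\|_2\ge\max_I|p|\ge\tfrac12\,\omega_\zeta^{2(m-j)}\,\omega(\zeta)^{-2j}\,\|g\|_\infty,$$

while $\max_J|p|\le\|g\|_\infty$. Let $M$ be the supremum of $\max_J|p|$ over $p\in W$ with $\|p\|_2=1$. Since $j=o(m)$ and $\zeta$ is arbitrary, $M\le\omega(\alpha_1)^{-r(1-o(1))}$. By the choice of $\alpha_1$,

$$T\sqrt n\,r^KM^2\to0.\tag{12}$$

*Step 2: A prior on sparse models.* Fix $\rho\in(0,1)$ with $(1-\rho)\alpha_1>\alpha$. Draw $p=\sum_k\theta_k\phi_k$ uniformly from the unit sphere of $W$. Set $\xi_i=1$ if $s_i\notin J$. For $s_i\in J$, draw $\xi_i$ independently, equal to $1/\rho$ with probability $\rho$ and zero otherwise.

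Let $O$ be an orthogonal matrix with first column $\theta$. Form $\Lambda$ from $\Lambda^*O$ by replacing its first column with $(p(s_i)\xi_i)_i$, and use the factors $O'F_t$. The data are then

$$X=F\Lambda^{*\prime}+(F\theta)\,\delta'+e,\qquad\delta_i=p(s_i)(\xi_i-1).$$

Given $p$, the $\delta_i$ are independent, have mean zero, and are bounded by $M/\rho$.

This model lies in $\mathcal L_n(\alpha)$ with prior probability tending to one. Condition (i) follows from the law of large numbers. Condition (iii) follows because $\|\Lambda'\Lambda/n-I_r\|_{op}\to0$, by Lemma A1 and $M\to0$. For (ii), any nontrivial combination of the other columns comes from a nonzero $\tilde p\in V_m$ orthogonal to $p$. After it is added to $\lambda_{\bullet1}$, entry $i$ is the value at $s_i$ of one of the nonzero polynomials $\tilde p$, $\tilde p+p$ and $\tilde p+p/\rho$. At most $6m<\alpha n$ entries are therefore zero.

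*Step 3: Indistinguishability.* Condition on $p$ and $F$, and put $y=F\theta$. Let $\mathcal R$ be the likelihood ratio of the mixture over $\xi$ relative to $\delta=0$. With $\tilde\delta$ a conditionally independent copy of $\delta$, the Gaussian likelihood and Hoeffding's lemma give

$$\mathbb E_0[\mathcal R^2\mid p,F]=\prod_{i=1}^n\mathbb E\big[\exp(|y|^2\delta_i\tilde\delta_i)\,\big|\,p,F\big]\le\exp\Big(\frac{n|y|^4M^4}{2\rho^4}\Big).$$

We have $|y|^2\le2Tr^K$ with probability tending to one. On that event the bound tends to one by (12). Hence the joint law of $(p,X)$ is within $o(1)$ in total variation of the law under which $X\sim\mathbb P_0$ is independent of $p$. Together with Step 2, this proves the claim about tests.

*Step 4: Estimation.* Normalize the columns $v_k$ of $\hat\Lambda$ so that $\|v_k\|_{2,n}=1$. Since $\|\lambda_{\bullet1}-\mathbf p\|_{2,n}\le M/\rho$ and $\|\mathbf p\|_{2,n}\to1$ uniformly,

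$$MC_1(\hat\Lambda)=\max_k|v_k'\mathbf p|/n+o(1).$$

By Step 3, we may bound the expectation of the right side as if $p$ were independent of $\hat\Lambda$. The functional $p\mapsto v_k'\mathbf p/n$ has norm at most 2 on $W$. The standard bound on spherical caps and a union bound give, for each fixed $x>0$,

$$\mathbb P\Big(\max_k|v_k'\mathbf p|/n>x\Big)\le2r\exp\big(-(2j+1)x^2/8\big)\to0.$$

The prior average of $\mathbb E\,MC_1$ thus tends to zero. By Step 2, so does its infimum over $\mathcal L_n(\alpha)$. □

*Proof of (b).* Let $U$ and $U_\perp$ be orthonormal bases for the span of $\Lambda^*$ and its complement. Put $Y=XU$ and $Z=XU_\perp$. Let $\Pi_Y$ project onto the columns of $Y$, and let $\nu=r(n-r)$. The test rejects if

$$\|Z\|_{op}>2(\sqrt n+\sqrt T)\qquad\text{or}\qquad\|\Pi_YZ\|_F^2>\nu+\sqrt\nu\log n.\tag{13}$$

Under $\mathbb P_0$, the matrix $Z$ is standard Gaussian and independent of $Y$, so $\|\Pi_YZ\|_F^2\sim\chi^2_\nu$. The size tends to zero by Chebyshev's inequality and the usual bound on the norm of a Gaussian matrix.

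Now take a model in $\mathcal L_n(\alpha)$. We first bound the distance from $v=\lambda_{\bullet1}/\|\lambda_{\bullet1}\|_{2,n}$ to the span of $\Lambda^*$. Write $\Pi^*v=\mathbf p$ and $D=\|v-\mathbf p\|_{2,n}$. Choose $\alpha_2\in(0,\alpha)$ with $(1-\varepsilon)\log\omega(\alpha_2)<\log\omega(\alpha)$, and set $x=\frac14\omega(\alpha_2)^{-2m}$.

If $D\le\frac12$, then $\|p\|_\infty\ge\frac12$, and Lemma A2 implies $\mu(|p|\le x)<\alpha_2$. By Lemma A1, at least $(\alpha-\alpha_2)n/2$ zeros of $v$ then have $|p(s_i)|>x$, for large $n$. Whether or not $D\le\frac12$, we conclude that

$$D^2\ge\tfrac12(\alpha-\alpha_2)\,x^2\ge c_0\,(T\sqrt n)^{-1+\eta},\tag{14}$$

where $c_0,\eta>0$ depend only on $\alpha$ and $\varepsilon$.

Write the data as $X=\bar F\bar\Lambda'+e$, with $\bar F$ standard Gaussian and $\bar\Lambda=\Lambda\Sigma^{1/2}$. Put $G=U'\bar\Lambda$ and $H=U_\perp'\bar\Lambda$. By (iii), $G'G+H'H\succeq\tau I_r$. Since $v$ lies in the span of $\bar\Lambda$, this also gives $\|H\|_F^2\ge\tau D^2$. With probability tending to one, uniformly over the models,

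$$\sigma_r(\bar F)\ge\tfrac34\sqrt T,\qquad\|eU\|_{op}\le2\sqrt T,\qquad\|eU_\perp\|_{op}\le2(\sqrt n+\sqrt T).$$

Suppose first that $\|H\|_{op}^2\ge\tau/2$. Then $\|Z\|_{op}\ge\frac34\sqrt{T\tau/2}-2(\sqrt n+\sqrt T)$. The first inequality in (13) holds for large $n$, because $\min(n,T)/r^K\to\infty$.

Otherwise $G'G\succeq(\tau/2)I_r$. From $Y=\bar FG'+eU$ we obtain

$$\|(I_T-\Pi_Y)\bar F\|_{op}\le2\sqrt T\sqrt{2/\tau}\le\sqrt T/4,$$

so $\sigma_r(\Pi_Y\bar F)\ge\sqrt T/2$. Given $\bar F$ and $eU$, the statistic $\|\Pi_YZ\|_F^2$ is noncentral $\chi^2_\nu$. By (14), its noncentrality satisfies

$$\vartheta=\|\Pi_Y\bar FH'\|_F^2\ge\tfrac14T\tau D^2\ge\tfrac18c_0\,r^{-K}\sqrt n\,(T\sqrt n)^\eta.$$

Thus $\vartheta/(\sqrt\nu\log n)\to\infty$. The statistic has conditional mean $\nu+\vartheta$ and variance $2\nu+4\vartheta$. By Chebyshev's inequality, the second inequality in (13) holds with probability tending to one. □

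**Remark 2.** Part (b) shows that the constant in (1) is exact for this testing problem. Its test uses the locations and the error variance, so it is not a general-purpose diagnostic. Part (a) applies all the more when these are unknown.

## 7 A Finite-Sample Illustration

A simpler alternative gives explicit bounds. Let $s_i=2\pi i/n$ and $\Sigma_F=I_r/r$, with Gaussian factors and errors as in Assumption 3. The factors then explain half the variance of each variable. Take

$$q(s)=\mathcal T_{2m}\Big(\frac{\sin(s/2)}{\sin(\pi\alpha/2)}\Big),\qquad p=\frac{q}{\|q\|_2}.$$

As in Step 2, rotate the loading matrix so that its first column is $\mathbf p$. Now set all $n_0$ entries of that column with $|s_i|\le\pi\alpha$ to zero. The counting argument in Step 2 shows that condition (ii) holds if $n_0>4m$.

Given $F$, the two laws of $X$ are Gaussian with identity covariance. Their means are at distance at most $|F\theta|\sqrt{n_0}/\|q\|_2$, and their total variation distance is at most this quantity divided by $\sqrt{2\pi}$. Averaging over $F$, every test satisfies

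$$\text{power}-\text{size}\le\sqrt{\frac{Tn_0}{2\pi r\,\|q\|_2^2}}.\tag{15}$$

For $(r,\alpha)=(7,\frac13)$ and $(9,\frac12)$, respectively,

$$\begin{aligned}q&=387-612\cos s+288\cos2s-64\cos3s,&\|q\|_2^2&=380{,}561,\\ q&=129-224\cos s+144\cos2s-64\cos3s+16\cos4s,&\|q\|_2^2&=54{,}273.\end{aligned}$$

Table 1 evaluates (15) at the dimensions of the two panels in Freyaldenhoven (2025), who uses eight factors in each.

| $n$ | $T$ | $r$ | Exact zeros $n_0$ | Power minus size, at most |
|---|---|---|---|---|
| 272 | 687 | 7 | 91 | 0.062 |
| 272 | 687 | 9 | 137 | 0.176 |
| 166 | 206 | 7 | 55 | 0.027 |
| 166 | 206 | 9 | 83 | 0.075 |

*Table 1: Bounds for any test of the circle model against one specific model with a local factor.*

The table does not say that the factors found in those panels are spurious. It says that in panels of this size, a model with no groups can be nearly indistinguishable from one in which a factor leaves a third or a half of the variables unaffected.

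## 8 Conclusion

Concentrated rotated loadings are not by themselves evidence of a local factor. In the smooth designs studied here, every local minimum of the population ℓ₁-criterion is concentrated, although no sparse rotation exists. On the circle, the sparsity diagnostic fails once the number of factors outgrows $(\log n)^{2/3}$, and in Gaussian panels every test fails in the worst case beyond the threshold (1). Beyond that threshold, interpreting a factor as local requires more than identification through sparsity, such as a gap between small and large loadings or prior knowledge of the groups.

## Appendix: Auxiliary Lemmata

Both lemmata concern the circle.

**Lemma A1.** *Let $p\in V_m$ with $\|p\|_2=1$. Then $\|p\|_\infty\le\sqrt r$ and $\|p\|_1\ge r^{-1/2}$. Under Assumption 1, for $c=1,2$, all $x\ge0$ and large $n$,*

$$\big|\,\|\mathbf p\|_{c,n}^c-\|p\|_c^c\,\big|\le4\pi mn^{-\beta},\qquad\big|n^{-1}\#\{i:|p(s_i)|\le x\}-\mu(|p|\le x)\big|\le4mn^{-\beta}.$$

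*Proof.* The first bound is the Cauchy–Schwarz inequality with $\sum_k\phi_k^2\equiv r$. The second follows from $1\le\|p\|_\infty\|p\|_1$. By Parseval's identity $\|p'\|_2\le m$, so $|p|$ and $p^2$ have total variation at most $4\pi m$. Integration by parts against the difference between the empirical and uniform distribution functions gives the third bound. Finally, $p^2-x^2$ either vanishes identically or has at most $4m$ zeros. Hence $\{|p|\le x\}$ is a union of at most $4m$ disjoint arcs or points, which gives the last bound. □

**Lemma A2.** *If $p\in V_m$, $\alpha\in(0,1)$ and $\mu(|p|\le x)\ge\alpha$, then $\|p\|_\infty\le x\,\omega(\alpha)^{2m}$.*

*Proof.* Tikhonov and Yuditskii (2020) prove the following sharp Remez inequality. Suppose a complex polynomial of degree at most $k$ is bounded by one on a subset of the unit circle of length at least $2\pi-\ell$, where $0<\ell<2\pi$. Then it is bounded by $\mathcal T_k(\sec(\ell/4))$ on the whole circle. Multiplying $p$ by $\exp(\mathrm ims)$ gives a polynomial in $\exp(\mathrm is)$ of degree at most $2m$. Apply the inequality with $\ell=2\pi(1-\alpha)$, and use $\mathcal T_k(\csc\varphi)\le(\csc\varphi+\cot\varphi)^k=\cot^k(\varphi/2)$ with $\varphi=\pi\alpha/2$. □
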